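# The Price of Anti-Classification in Dynamic Selection under Implicit Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Li's secretary model of implicit bias, a manager may select \(k\) candidates and succeeds if the best one is among them. With exact group labels, \(O(\log(1/\varepsilon))\) slots give error \(\varepsilon\) under every order-preserving bias. We ask what happens when a candidate's label is noisy, sometimes withheld, or revealed only after the decision about her. We assume that the label signal has a fixed, known, informative law, and that what is seen before a decision never rules out minority membership.

For *dense* biases, a class containing Li's additive bias at every level, we prove that the optimal number of slots is \((c/2+o(1))\ln^2(1/\varepsilon)\). Here \(c\) is an explicit sum of two reciprocal Kullback–Leibler divergences. The optimal error with \(k\) slots is therefore \(\exp(-(1+o(1))\sqrt{2k/c})\). The lower bound covers all algorithms, even those that know the bias. The matching mechanism never uses a candidate's own signal in deciding on her. We also find the leading term when the level of bias is bounded but superpolynomial in \(\ln(1/\varepsilon)\). Under Li's multiplicative bias of level \(j\), by contrast, even a small constant error requires \(\Omega(\sqrt j)\) slots.

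## 1 Introduction

### 1.1 Motivation

The principle of *anti-classification* forbids the use of a person's protected attributes in a decision about that person.[1] Li argues that this principle is costly when evaluations are biased.[2] In his model, a best candidate who belongs to the minority is perceived as only the \(j\)th best. The simple group-blind strategies that he analyzes select her with probability at most \(1/j\), and he proposes group-aware mechanisms to recover part of the loss.

Those mechanisms need each candidate's exact label at the moment of decision. An employer may have less. Demographic forms may stay sealed until a decision is made, applicants may decline to fill them in, or membership may have to be estimated from a proxy. We determine how far the group-blind guarantee can be improved with such information.

Write \(L=\ln(1/\varepsilon)\). Figure 1 gives the number of slots needed for a small error \(\varepsilon\) in a large pool, under Li's two example forms of bias. The first row is classical, and the middle row is our main contribution. Its constant \(c\) depends on the signal laws, which are fixed as \(\varepsilon\to0\).

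| Group information | Additive bias, level \(j\ge1/\varepsilon\) | Multiplicative bias, level \(j\) |
|---|---|---|
| Exact, before the decision | \(O(L)\) | \(O(L)\) |
| Delayed, noisy or voluntary | \((c/2+o(1))L^2\) | \(\Omega(\sqrt j)\) |
| None | \(\Omega(\sqrt j)\) | \(\Omega(\sqrt j)\) |

**Figure 1.**

A manager can thus obey anti-classification and still overcome additive bias with a number of slots that does not depend on its level. At high levels, however, the required number of slots is squared, and any fixed positive rate of mislabeling has the same effect.

### 1.2 Implicit Bias and Imperfect Labels

Kleinberg and Raghavan studied implicit bias in a static selection problem with known groups.[3] Mehrotra and Celis considered static selection with noisy protected attributes.[4] Their goal is to satisfy representation constraints approximately, whereas ours is to find one demoted candidate online. Lipton, McAuley and Chouldechova examined classifiers that use protected attributes in training but not in prediction.[5] Our delayed-label model is a sequential version of that restriction.

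Our approach treats the best minority candidate as a change-point. Everyone perceived above her belongs to the majority, while the candidates below her are mixed. Likelihood-based confidence sets for a change-point go back to Worsley and Siegmund.[6][7] Our lower bound borrows Pratt's observation that the expected size of a confidence set is a sum of coverage probabilities,[8] and a change of measure in the style of Lai and Robbins.[9]

The selection problem needs two further arguments. One shows that knowing the position of the change-point does not help at leading order (Lemma 4.2). The other controls the total number of irreversible selections across many overlapping confidence sets (Lemma 5.3).

### 1.3 The Secretary Problem

Gilbert and Mosteller solved the unbiased problem with \(k\) choices.[10] Ezra, Feldman and Nehama proved exponentially small losses for a more general overbooking problem.[11]

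Several papers study online selection when candidates from different groups cannot be compared freely. These include work by Correa, Cristi, Dütting and Norouzi-Fard,[12] by Benomar, Chzhen, Schreuder and Perchet,[13] and by Ramsey, Kuchta, Morayne and Sulkowska.[14] In each, groups are observed on arrival. Salem and Gupta instead give the algorithm a reliable partial order.[15] We know of no earlier matching bounds for the biased multiple-choice problem with delayed or imperfect labels.

## 2 Theoretical Framework

### 2.1 The Model

There are \(n\) candidates with true ranks \(1,\dots,n\). They arrive at independent uniform times in \([0,1]\), independently of all other data. A manager who knows \(n\) can generate these times herself from a uniformly random arrival order. An algorithm may be randomized and adaptive. It decides irreversibly on each arrival and never selects more than \(k\) candidates.

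**Group Labels.** Each candidate belongs to the minority independently with probability \(p\in(0,1/2)\). Li fixes the minority fraction instead. We use independent labels throughout.

**Utility Function.** The *minority error* is the probability of missing the best candidate, given that she belongs to the minority. The *majority error* is defined likewise. An algorithm is *\(\varepsilon\)-reliable* if both are at most \(\varepsilon\).

**The Form of the Bias.** A bias turns the labeled true ranking, possibly at random, into a perceived ranking. It preserves the order within each group and moves no minority candidate upward. We call a perceived rank a *position*. The algorithm sees only the perceived order of the candidates who have arrived. If the best candidate belongs to the majority, her position is 1.

Li's two examples can be described by reserving positions. For each minority candidate of true rank \(r\), *additive bias of level \(j\)* reserves position \(r+j-1\), and *multiplicative bias of level \(j\)* reserves position \(jr\). Positions \(1,\dots,n\) are then filled from the top. A reserved position takes the best remaining minority candidate. Any other position takes the best remaining majority candidate, or the best remaining minority candidate once the majority is exhausted.

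Fix \(\rho\in(0,p]\) and \(J\in\{1,2,\dots,\infty\}\). A bias is **\((J,\rho)\)-dense** if the following hold, conditionally on the best candidate belonging to the minority.

1. Her position \(j\) is at most \(J\).
2. Each position \(i>j\) holds a minority candidate with probability at least \(\rho\), given the labels in positions \(1,\dots,i-1\).

The absence of bias is \((1,p)\)-dense. Placing the entire minority below the entire majority is \((\infty,p)\)-dense. Additive bias of level \(j\) is \((j,p)\)-dense, as Appendix A verifies.

**The Signals.** Each candidate has a signal \(X\) in a finite alphabet. Given the labels and both rankings, signals are independent, with law \(P\) in the majority and law \(P_1\ne P\) in the minority. Every letter has positive probability under at least one of these laws.

The algorithm sees a fixed function \(h(X)\) before deciding on the candidate, and sees \(X\) immediately afterwards. We assume that
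\[
\kappa:=\min_{y\in\operatorname{range}(h)}P_1\big(h(X)=y\big)>0 .
\]
Our three main examples are the following.

- *Delayed labels.* The signal is the true label, \(h\) is constant, and \(\kappa=1\).
- *Noisy labels.* The label is flipped with probability \(\kappa\in(0,1/2)\) and shown at once.
- *Voluntary disclosure.* A minority candidate stays silent with probability \(\kappa\in(0,1/2]\) and otherwise declares her group on arrival. Majority candidates are always silent.

### 2.2 Notation

Let \(D(\cdot\|\cdot)\) denote Kullback–Leibler divergence, and set
\[
Q=(1-\rho)P+\rho P_1,\qquad c=\frac1{D(P\|Q)}+\frac1{D(Q\|P)},
\]
with \(1/\infty=0\). Since \(P\ne Q\) and \(P\le Q/(1-\rho)\), we have \(0<c<\infty\). We also write
\[
L=\ln\frac1\varepsilon,\qquad \ell=\min\{\ln J,L\},\qquad
A(\varepsilon,J)=\ell\Big(L-\frac\ell2\Big)=\int_{e^{-\ell}}^1\ln\frac t\varepsilon\,\frac{dt}t .
\]

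Let \(k^*(\varepsilon,J)\) be the least \(k\) such that, for every \(n\), some algorithm with \(k\) slots is \(\varepsilon\)-reliable against all \((J,\rho)\)-dense biases. Unless stated otherwise, \(p,\rho,P,P_1,h\) are fixed and known, and \(\varepsilon\) is sufficiently small.

The arrival time and signal of the candidate in position \(i\) are \(T_i\) and \(X_i\).

## 3 Group-Aware Solutions

We first recall the guarantee of the simple strategy of Gilbert and Mosteller.[10]

**Lemma 3.1.** *Let \(S\) be a set of candidates, independent of the arrival times, whose members are recognized on arrival. With \(\lceil e\ln(2/\varepsilon)\rceil\) slots, an algorithm can select the highest-placed member of \(S\) with probability at least \(1-\varepsilon\).*

**Proof.** After time \(\varepsilon/2\), select each member of \(S\) who is perceived above all earlier members. Appending infinitely many lower candidates destroys no such record. In the infinite model, record times form a Poisson process of intensity \(dt/t\).[16] The number of records after time \(\varepsilon/2\) is therefore dominated by a Poisson variable of mean \(\nu=\ln(2/\varepsilon)\). By the Chernoff bound, it exceeds \(e\nu\) with probability at most \(e^{-\nu}=\varepsilon/2\). The top member arrives too early with probability \(\varepsilon/2\). ∎

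If exact labels are available on arrival, we apply the lemma to each group, as in Li's full separation strategy. Then \(O(L)\) slots are \(\varepsilon\)-reliable against every bias.

## 4 Cost of Imperfect Labels

### 4.1 The Neighbors of the Best Candidate

A law of \((X_1,\dots,X_n)\) has a **\((w,Q)\)-block at \(j\)** if

- \(X_{j-w},\dots,X_{j-1}\) have law \(P\),
- \(X_j\) has law \(P_1\),
- \(X_{j+1},\dots,X_{j+w}\) have law \(Q\),

and these signals are independent of each other and of all remaining signals. In this definition and in Lemma 4.2 we also allow \(Q=P\).

**Lemma 4.1.** *Fix \(j\ge2\). There is a \((j,\rho)\)-dense bias \(B_{j,\rho}\), equal to additive bias when \(\rho=p\), with the following property. Given that the best candidate belongs to the minority, she is in position \(j\) with probability \(1-o(1)\) as \(n\to\infty\), and the law of the signals is within total variation distance \(o(1)\) of a law with a \((j-1,Q)\)-block at \(j\). Multiplicative bias of level \(j\) has the same property with a \((j-1,P)\)-block.*

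The proof is in Appendix A.

Fix a law with a block and an algorithm. Let \(a_i(t)\) be the probability of selecting position \(i\), given \(T_i=t\). We use two modified experiments, both conditioned on \(T_j=t\).

- Under \(\Pr^{+d}\), the signals in positions \(j-d,\dots,j\) are redrawn independently from \(Q\).
- Under \(\Pr^{-d}\), the signals in positions \(j,\dots,j+d\) are redrawn independently from \(P\).

**Lemma 4.2.** *For \(t\le1/2\) and \(1\le d\le w/2\),*
\[
a_{j\pm d}(t)\ \ge\ {\Pr}^{\pm d}(j\text{ is selected})-t-2d\sqrt{t/w}.
\]

**Proof.** A decision is a function of the algorithm's *view*. This consists of its random seed and the list of arrivals so far in perceived order, with their times and observed signals.

Consider the view when position \(j+d\) arrives at time \(t\). Redrawing \(X_j\) from \(Q\) changes its law by at most \(t\) in total variation, because position \(j\) has arrived with probability \(t\). After this change, the block reads from the top
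\[
P^{\,w},\quad Q^{\,d},\quad\text{newcomer with law }Q,\quad Q^{\,w-d},
\]
where exponents count positions. Under \(\Pr^{+d}\), it reads
\[
P^{\,w-d},\quad Q^{\,d},\quad\text{newcomer with law }Q,\quad Q^{\,w}.
\]
Given the numbers of earlier arrivals in the three segments, the two views have the same law. These numbers are independent binomials. Hence the views are within distance \(2\,d_{TV}(\mathrm{Bin}(w,t),\mathrm{Bin}(w-d,t))\).

The density of \(\mathrm{Bin}(N-1,t)\) with respect to \(\mathrm{Bin}(N,t)\) at \(x\) is \((N-x)/(N(1-t))\). For \(N\ge w/2\), it follows that
\[
d_{TV}\big(\mathrm{Bin}(N,t),\mathrm{Bin}(N-1,t)\big)
=\frac{\mathbb E|\mathrm{Bin}(N,t)-Nt|}{2N(1-t)}
\le\frac12\sqrt{\frac t{N(1-t)}}\le\sqrt{\frac tw}.
\]
Summing \(d\) such terms proves the claim for \(j+d\).

For \(j-d\), redraw \(X_j\) from \(P\). The two blocks are then \((P^{w-d},\text{newcomer},P^d,Q^w)\) and \((P^w,\text{newcomer},P^d,Q^{w-d})\), and the newcomer has law \(P\) in both. The same argument applies. ∎

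### 4.2 A Lower Bound for Dense Biases

**Proposition 4.3.** *Suppose that the signals have a \((w,Q)\)-block at \(j\), and that an algorithm with \(k\) slots misses position \(j\) with probability at most \(\kappa\varepsilon\). Then, with \(\ell=\min\{\ln w,L\}\),*
\[
k\ \ge\ c\,A(\varepsilon,w)-O\big(L\ln L+\ell L^{2/3}\big).
\]
*The implied constant, and how small \(\varepsilon\) must be, depend only on the finite divergences in \(c\) and the second moments of the corresponding log-likelihood ratios.*

**Proof.** Let \(\mu(t)=1-a_j(t)\), so that \(\int_0^1\mu(t)\,dt\le\kappa\varepsilon\). Call \(t\) *good* if
\[
L^4e^{-\ell}\le t\le 1/L\qquad\text{and}\qquad \mu(t)\le\kappa\varepsilon/t .
\]
The second condition fails on a set of \(dt/t\)-measure at most 1. Thus the times in \([e^{-\ell},1]\) that are not good have \(dt/t\)-measure at most \(5\ln L+1\).

Fix a good \(t\), and put \(\lambda=\ln(t/\varepsilon)\le L\). Suppose that \(D=D(Q\|P)\) is finite, and let
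\[
1\le d\le\frac{\lambda-2L^{2/3}}{tD}.
\]
Since \(tw\ge L^4\), we have \(d\le w/(DL^3)\le w/2\). We also have \(t+2d\sqrt{t/w}=O(1/L)\).

Define
\[
\Lambda=\sum_{j-d\le i<j,\ T_i<t}\ln\frac{Q(X_i)}{P(X_i)} .
\]
The decision on position \(j\) is determined by the seed, the arrival times, the signals of earlier arrivals, and \(h(X_j)\). On these data, the density of \(\Pr^{+d}\) with respect to the original law given \(T_j=t\) is at most \(e^\Lambda/\kappa\).

Under \(\Pr^{+d}\), the sum \(\Lambda\) has mean \(dtD\le\lambda-2L^{2/3}\) and variance \(O(dt)=O(L)\). By Chebyshev's inequality,
\[
{\Pr}^{+d}(j\text{ is missed})
\le\frac{e^{\lambda-L^{2/3}}}\kappa\,\mu(t)+{\Pr}^{+d}\big(\Lambda>\lambda-L^{2/3}\big)
=O(L^{-1/3}).
\]
Lemma 4.2 now gives \(a_{j+d}(t)\ge1-O(L^{-1/3})\). If \(D(Q\|P)=\infty\), we omit the positions below \(j\).

The same argument applies to \(a_{j-d}(t)\), with \(D=D(P\|Q)\) and with \(\Lambda\) summing \(\ln(P/Q)\) over the earlier arrivals in positions \(j+1,\dots,j+d\). Counting the admissible \(d\) on both sides, we obtain
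\[
\sum_i a_i(t)\ \ge\ \frac{c\ln(t/\varepsilon)-O(L^{2/3})}t
\]
for every good \(t\).

The expected number of selections is \(\int_0^1\sum_ia_i(t)\,dt\), and it is at most \(k\). We integrate over the good times. Since \(\ln(t/\varepsilon)\le L\), the omitted times contribute \(O(L\ln L)\) to the integral defining \(A(\varepsilon,w)\). ∎

### 4.3 A Lower Bound for Multiplicative Bias

**Theorem 4.4.** *Fix \(j\ge2\) and \(\varepsilon<\kappa/16\). For all large \(n\), an algorithm with minority error at most \(\varepsilon\) under multiplicative bias of level \(j\) needs*
\[
k\ge\tfrac18\big\lfloor\tfrac14\sqrt{j-1}\big\rfloor
\]
*slots. The same holds, with \(\kappa=1\), under additive or multiplicative bias for algorithms that see no signals.*

**Proof.** By Lemma 4.1, we may pass to a law with a \((w,P)\)-block, where \(w=j-1\), under which position \(j\) is missed with probability at most \(\kappa/16\).

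Only the law of \(X_j\) changes under \(\Pr^{\pm d}\). Hence \(\Pr^{\pm d}(j\text{ is missed})\le\mu(t)/\kappa\), where again \(\mu=1-a_j\). For \(t\le1/4\) and \(1\le d\le\sqrt w/4\), Lemma 4.2 gives
\[
a_{j\pm d}(t)\ge\tfrac12-\mu(t)/\kappa .
\]
Integrating over \(t\le1/4\), each of these \(2\lfloor\sqrt w/4\rfloor\) positions is selected with probability at least \(1/16\).

For algorithms that see no signals, replace the alphabet by a single letter. Neither this argument nor Lemma 4.2 uses \(P\ne P_1\). ∎

## 5 A Diversity Policy without Classification

**Theorem 5.1.** *For every \(\eta>0\) there is a constant \(C\) with the following property. For all \(n\), all \(J\), and all small \(\varepsilon\), there is an algorithm with at most*
\[
(1+\eta)\,c\,A(\varepsilon,J)+CL\ln L
\]
*slots that is \(\varepsilon\)-reliable against every \((J,\rho)\)-dense bias. Its decision on a candidate never uses that candidate's signal.*

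### 5.1 The Change-Point Mechanism

Fix a small \(\gamma\in(0,1)\), and let \(W=\lceil\gamma^{-2}\rceil\). For \(m\ge1\), define the \(m\)th *epoch* and its *reference window* by
\[
I_m=\big(e^{-\gamma m},e^{-\gamma(m-1)}\big],\qquad R_m=I_{m+1}\cup\dots\cup I_{m+W}.
\]
Epochs are numbered backwards in time, so \(R_m\) precedes \(I_m\). The ratio of lengths
\[
b=\frac{|I_m|}{|R_m|}=\frac{e^\gamma-1}{1-e^{-\gamma W}}
\]
does not depend on \(m\), and \(b/\gamma\to1\) as \(\gamma\to0\).

Set
\[
\delta=\frac\varepsilon7,\qquad M=\Big\lceil\frac{\ln(1/\delta)}\gamma\Big\rceil,\qquad m_0=\min\Big\{M,\Big\lceil\frac{\ln J}\gamma\Big\rceil\Big\}.
\]
The mechanism rejects everyone who arrives by time \(e^{-\gamma M}\le\delta\). For a newcomer in \(I_m\) with \(m\le M\), the *reference candidates* are those who arrived in \(R_m\). There are two rules.

**The Rank Rule.** The newcomer passes if fewer than \(r_m\) reference candidates are perceived above her, where
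\[
r_m=1\quad(m\le m_0),\qquad r_m=\Big\lceil\frac{\ln(1/\delta)}{\gamma(m-m_0)}\Big\rceil\quad(m>m_0).
\]

**The Likelihood Rule.** This rule operates only for \(m\le m_0\). Let \(X'_1,X'_2,\dots\) be the signals of the reference candidates above the newcomer, nearest first. Let \(X''_1,X''_2,\dots\) be those below her, nearest first. She passes if all partial products satisfy
\[
\prod_{s\le r}\frac{Q(X'_s)}{P(X'_s)}<e^{\lambda_m}
\quad\text{and}\quad
\prod_{s\le r}\frac{P(X''_s)}{Q(X''_s)}<e^{\lambda_m},
\qquad\text{where }\lambda_m=\ln\frac M\delta-\gamma(m-1)>0 .
\]
Here \(Q\) is positive on the whole alphabet, and \(Q/P\) may equal \(\infty\).

Each rule has its own pool of slots, whose size we fix in Section 5.3. A newcomer is selected if she passes a rule whose pool is not empty, and she is charged to one such pool.

With delayed labels, the likelihood rule is simple. The newcomer must be above every minority reference candidate, and the run of majority reference candidates directly below her must have length less than \(\lambda_m/\ln\frac1{1-\rho}\).

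### 5.2 The Best Candidate Passes

Condition on the best candidate belonging to the minority, and on her position \(j\). The signals above \(j\) are independent with law \(P\). For \(i>j\), the law of \(X_i\) given the preceding signals is \((1-\rho')P+\rho'P_1\) for some \(\rho'\ge\rho\), because the bias is dense.

Let \(g=(P/Q)^\theta\) with \(0<\theta\le1\). Every term of \(\sum_x(P(x)-Q(x))(g(x)-1)\) is nonnegative, and \(P-Q=\rho(P-P_1)\). Therefore \(\mathbb E_{P_1}g\le\mathbb E_Pg\), so increasing \(\rho'\) cannot increase the mean of \(g\). This gives
\[
\mathbb E\Big[\Big(\frac{P(X_i)}{Q(X_i)}\Big)^{\theta}\ \Big|\ X_1,\dots,X_{i-1}\Big]\le\mathbb E_Q\big[(P/Q)^\theta\big]\qquad(i>j).\tag{1}
\]

**Lemma 5.2.** *Under this conditioning, the probability that the best candidate passes neither rule is at most \(4\delta\).*

**Proof.** She arrives by time \(e^{-\gamma M}\) with probability at most \(\delta\).

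Suppose that she arrives in \(I_m\) with \(m_0<m\le M\). A union bound over sets of \(r_m\) higher positions shows that she fails the rank rule with probability at most
\[
(J|R_m|)^{r_m}\le e^{-\gamma(m-m_0)r_m}\le\delta .
\]

Suppose instead that \(m\le m_0\), and condition on all arrival times. The first product in the likelihood rule is a nonnegative supermartingale because \(\mathbb E_P[Q/P]\le1\). So is the second, by (1) with \(\theta=1\). By Ville's maximal inequality, each reaches \(e^{\lambda_m}\) with probability at most \(e^{-\lambda_m}\). These epochs contribute at most
\[
\sum_{m\le m_0}2|I_m|e^{-\lambda_m}\le\sum_{m\le m_0}\frac{2\delta}M\le2\delta .\qquad∎
\]

### 5.3 Few Other Candidates Pass

A bound on the expected number of passes is not enough, since a pool may run out only with probability \(O(\varepsilon)\). The next lemma, proved in Appendix B, gives the tail bound we need. Because the reference windows are short, its \(\ln(1/\delta)\) term is not multiplied by the number of epochs.

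**Lemma 5.3.** *Let \(\xi_1,\dots,\xi_N\in(-\infty,\infty]\) be random weights, and suppose that for some \(\theta,K>0\),*
\[
\mathbb E\big[e^{-\theta\xi_i}\mid\xi_1,\dots,\xi_{i-1}\big]\le1-\theta K\quad\text{for all }i.
\]
*Let \(U_1,\dots,U_N\) be independent uniform times, independent of the weights. Given thresholds \(v_1,\dots,v_{M'}\ge0\), say that \(i\) is counted if, for some \(m\le M'\),*
\[
U_i\in I_m\qquad\text{and}\qquad\sum_{s<i,\ U_s\in R_m}\xi_s<v_m .
\]
*With probability at least \(1-\delta\), the number of counted indices is at most*
\[
\frac{\theta\sum_mv_m+2M'+2(W+1)\ln(1/\delta)}{\ln(1+\theta K/b)} .
\]

**Proof of Theorem 5.1.** We first choose the constants. Take \(0<K_+<D(Q\|P)\), \(0<K_-<D(P\|Q)\) and \(\gamma\) such that
\[
\frac b\gamma\Big(\frac1{K_+}+\frac1{K_-}\Big)<(1+\eta)c .
\]
As \(\theta\downarrow0\),
\[
\frac{1-\mathbb E_Q[(P/Q)^\theta]}\theta\to D(Q\|P),\qquad
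\frac{1-\mathbb E_P[(Q/P)^\theta]}\theta\to D(P\|Q),\qquad
\frac\theta{\ln(1+\theta K_\pm/b)}\to\frac b{K_\pm}.
\]
The first limit also holds when it is infinite. We may therefore fix \(\theta\in(0,1]\) with
\[
\mathbb E_Q[(P/Q)^\theta]\le1-\theta K_+,\qquad
\mathbb E_P[(Q/P)^\theta]\le1-\theta K_-,\qquad
\sum_\pm\frac\theta{\ln(1+\theta K_\pm/b)}\le(1+\eta)c\gamma .\tag{2}
\]
Implied constants below may depend on these choices.

*The rank pool.* Scan all positions from the top. Apply Lemma 5.3 with weights 1 and thresholds \(r_m\), taking the lemma's parameters \((\theta,K)\) to be \((1,1-e^{-1})\). We have
\[
\sum_{m\le M}r_m\le M+\gamma^{-1}\ln(1/\delta)(1+\ln M)=O(L\ln L).
\]
Hence \(O(L\ln L)\) slots hold everyone who passes the rank rule, except with probability \(\delta\). This is true whichever group the best candidate belongs to.

*The likelihood pool.* Condition as in Section 5.2. Suppose that position \(j+i\) passes the likelihood rule in epoch \(m\). The reference candidates strictly between \(j\) and \(j+i\) form an initial segment of those above her, so their values of \(\ln(Q/P)\) sum to less than \(\lambda_m\). Thus \(i\) is counted in Lemma 5.3, applied with
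\[
\xi_s=\ln\frac{Q(X_{j+s})}{P(X_{j+s})},\qquad U_s=T_{j+s},\qquad v_m=\lambda_m\ \ (m\le m_0).
\]
By (1) and (2), the hypothesis of the lemma holds with \(K=K_+\).

For the positions above \(j\), scan upward with \(\xi_s=\ln(P(X_{j-s})/Q(X_{j-s}))\), \(U_s=T_{j-s}\) and \(K=K_-\). Add the two bounds and count position \(j\) itself. Except with probability \(2\delta\), the number of passes is at most
\[
(1+\eta)\,c\,\gamma\sum_{m\le m_0}\lambda_m+O(L).
\]
This bound does not depend on \(j\), and we take it as the size of the pool. Since \(\gamma m_0=\ell+O(1)\),
\[
\gamma\sum_{m\le m_0}\lambda_m=\gamma m_0\ln\frac M\delta-\frac{\gamma^2m_0(m_0-1)}2=A(\varepsilon,J)+O(L\ln L).
\]

*The errors.* By Lemma 5.2, the minority error is at most \(4\delta+\delta+2\delta=\varepsilon\). A best candidate from the majority is in position 1, so she passes the rank rule whenever she arrives after time \(e^{-\gamma M}\). The majority error is therefore at most \(2\delta\). ∎

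## 6 Choosing the Number of Slots

### 6.1 The Optimal Rate

**Theorem 6.1.** *Let \(\varepsilon\to0\), and let \(J=J(\varepsilon)\) satisfy \(\ln J/\ln L\to\infty\), where \(J=\infty\) is allowed. Then*
\[
k^*(\varepsilon,J)=(1+o(1))\left(\frac1{D(P\|Q)}+\frac1{D(Q\|P)}\right)\ell\Big(L-\frac\ell2\Big).
\]
*For all large \(n\), the lower bound already holds against the single known bias \(B_{j,\rho}\) with \(j=\min\{J,\lceil1/\varepsilon\rceil\}\), even if only the minority error is constrained.*

**Proof.** We have \(A(\varepsilon,J)\ge\ell L/2\) and \(\ell/\ln L\to\infty\). Hence \(L\ln L+\ell L^{2/3}=o(A(\varepsilon,J))\), and the upper bound follows from Theorem 5.1.

For the lower bound, take \(n\) so large that the two \(o(1)\) terms in Lemma 4.1 sum to at most \(\varepsilon\). Under the approximating block law, the algorithm misses position \(j\) with probability at most \(2\varepsilon\). Apply Proposition 4.3 with \(w=j-1\) and with \(2\varepsilon/\kappa\) in place of \(\varepsilon\). These substitutions change \(L\) and \(\ell\) by \(O(1)\), and so change \(A\) by \(O(L)\). ∎

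Taking \(J=\infty\) and inverting the monotone function \(k^*(\cdot,\infty)\) gives the optimal error.

**Corollary 6.2.** *As \(k\to\infty\), the smallest error that \(k\) slots can guarantee for all \(n\) and all \((\infty,\rho)\)-dense biases is*
\[
\exp\Big(-(1+o(1))\sqrt{Hk}\Big),
\]
*where \(H=2/c\) is the harmonic mean of \(D(P\|Q)\) and \(D(Q\|P)\).*

Li also lets the bias exist only with some probability \(q>0\). The overall failure probability is then at least \(pq\) times the minority error under the bias, and our mechanism is reliable with or without the bias. A fixed \(q\) therefore changes \(L\) by \(O(1)\) and leaves both rates unchanged.

Figure 2 evaluates \(c\) for \(\rho=p\). We write \(\mathrm{kl}(x,y)\) for the divergence between Bernoulli laws with means \(x\) and \(y\).

| Information | \(c\) | Value at \(p=0.2\) |
|---|---|---|
| Delayed labels | \(1/\ln\frac1{1-p}\) | 4.48 |
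| Voluntary disclosure | \(1/\ln\frac1{1-p(1-\kappa)}\) | 9.49 at \(\kappa=0.5\) |
| Noisy labels | \(\frac1{\mathrm{kl}(\kappa,s)}+\frac1{\mathrm{kl}(s,\kappa)}\), with \(s=\kappa+p(1-2\kappa)\) | 22.1 at \(\kappa=0.1\) |

**Figure 2.**

### 6.2 Nearly Exact Labels

Because \(P\le Q/(1-\rho)\), we always have \(c\ge1/\ln\frac1{1-\rho}\). The coefficient of \(L^2\) thus stays bounded away from zero as the labels improve, although exact labels need only \(O(L)\) slots. For voluntary disclosure, we can locate the transition between the two regimes.

**Theorem 6.3.** *Under voluntary disclosure, let \(\varepsilon\to0\) and \(\kappa\to0\) with \(\kappa/\varepsilon\to\infty\). Then*
\[
k^*(\varepsilon,\infty)=(1+o(1))\,\frac{\ln^2(\kappa/\varepsilon)}{2\ln\frac1{1-\rho}}+O(L).
\]

**Proof.** For the lower bound, also reveal each true label after the decision, which can only help the algorithm. For this enlarged signal, \(D(Q\|P)=\infty\), and \(\ln(P/Q)\) equals \(\ln\frac1{1-\rho}\) almost surely under \(P\). The constants in Proposition 4.3 are therefore independent of \(\kappa\). Apply it as in Theorem 6.1, with \(j=\lceil1/\varepsilon\rceil\) and with \(2\varepsilon/\kappa\) in place of \(\varepsilon\).

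For the upper bound, run three strategies with separate pools.

1. Apply Lemma 3.1 to all candidates, with error \(\varepsilon\).
2. Apply Lemma 3.1 to the candidates who disclose, with error \(\varepsilon/2\).
3. Erase disclosures independently so that a minority candidate discloses at a fixed rate \(s\in(1/2,1)\). Run the mechanism of Theorem 5.1 on these signals, with error \(\varepsilon/(2\kappa)\).

The first strategy bounds the majority error. The second handles a best minority candidate who discloses. The third strategy's decision on a best minority candidate is independent of her own signal, so she is both silent and missed with probability at most \(\kappa\cdot\varepsilon/(2\kappa)\). The minority error is thus at most \(\varepsilon\).

The first two pools have size \(O(L)\), and the third has constant \(c=1/\ln\frac1{1-\rho s}\). Since \(s\) can be arbitrarily close to 1 and \(\eta\) arbitrarily small, the bound follows. ∎

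In this regime, \(O(L)\) slots suffice exactly when \(\kappa\le\varepsilon\,e^{O(\sqrt L)}\). The labels must be almost as reliable as we want the whole selection process to be.

## 7 Conclusion

### 7.1 Discussion

Group information has two uses in this problem. Signals from earlier candidates locate the top of the minority in the perceived ranking. Against dense biases, this alone gives a slot count that is bounded over all levels of bias. The newcomer's exact label then separates her from her majority neighbors. Without it, the manager must select about \(c\ln(t/\varepsilon)\) candidates per unit of logarithmic time, and these selections add up to \(cL^2/2\).

Li argues that, for his strategies, the level \(j\) captures nearly all of the effect of a bias. Theorems 4.4 and 5.1 show that this does not extend to optimal algorithms with imperfect labels. At a fixed small error, additive bias needs a bounded number of slots as \(j\) grows, while multiplicative bias needs \(\Omega(\sqrt j)\).

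### 7.2 Further Exploration

Our sharp results are asymptotic, and we make no claim that the mechanism is competitive at small budgets such as Li's \(k=7\). We have not determined the leading constant when \(J\) is polynomial in \(L\), or the exact rate under multiplicative bias. The mechanism also needs \(P\), \(P_1\) and \(\rho\). It would be useful to know whether these can be learned during the process without changing the leading term.

## Appendix

### A. Proof of Lemma 4.1

Let \(G_r\) indicate that true rank \(r\) belongs to the minority. Put \(Z_1=G_1\). For \(r\ge2\), put \(Z_r=G_rV_r\), where the \(V_r\) are independent Bernoulli\((\rho/p)\) variables. The bias \(B_{j,\rho}\) reserves position \(r+j-1\) whenever \(Z_r=1\), and fills the positions as in Section 2.1.

The \(s\)th best minority candidate takes either the \(s\)th reserved position or a position below the entire majority. In neither case does she move upward, so this is a bias. The same reasoning covers multiplicative bias. From now on, condition on \(G_1=1\).

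**Density.** The best candidate's position is at most \(j\). Let \(u\) be a possible string of labels for the first \(i-1\) positions, containing at least one minority label and exactly \(a\) majority labels. If \(i\le j\), the majority is already exhausted, so position \(i\) holds a minority candidate.

Otherwise, put \(r=i-j+1\ge2\). Let \(E\) be the event that the reservations in the first \(i-1\) positions match \(u\), and that at least \(a\) candidates other than true rank \(r\) belong to the majority. Then \(E\) is independent of \(Z_r\), and \(E\) forces the perceived labels to begin with \(u\). Conversely, if they begin with \(u\) followed by a majority label, then \(E\) holds and \(Z_r=0\). The conditional probability of that majority label is therefore at most \(1-\rho\).

**The block.** Let \(N'\) be the number of majority candidates with true rank greater than \(j\), and let
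\[
Y=\#\{2\le r\le j: G_r=1,\ Z_r=0\}.
\]
With probability \(1-o(1)\), we have \(N'\ge2j\). In that case the first \(j-1\) positions hold majority candidates, and position \(j\) holds the best candidate. The next \(j-1\) labels are \(Z_2,\dots,Z_j\), which are independent Bernoulli\((\rho)\) variables. Exactly \(N'-Y-(j-1)\) majority candidates remain, so all later labels are a function of \(N'-Y\) and \((Z_r)_{r>j}\).

The pair \((N',(Z_r)_{r>j})\) is independent of \((Y,Z_2,\dots,Z_j)\). If \(\rho=p\), then \(Y=0\). If \(\rho<p\), then given \((Z_r)_{r>j}\), the variable \(N'\) is binomial with success probability \((1-p)/(1-\rho)\in(0,1)\). Its number of trials tends to infinity in probability, so a shift by at most \(j\) changes its law by \(o(1)\) in total variation.

In both cases, replacing \(N'-Y\) by \(N'\) changes the joint law by \(o(1)\) and makes the later labels independent of \(Z_2,\dots,Z_j\). Generating the signals now gives a \((j-1,Q)\)-block.

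Under multiplicative bias, \(N'\ge2j\) forces all of the first \(2j-1\) positions except \(j\) to hold majority candidates. Conditioning on this event gives a \((j-1,P)\)-block. ∎

### B. Proof of Lemma 5.3

Put \(a=\ln(1+\theta K/b)\). For each epoch \(m\le M'\), define
\[
S_m(i)=a\,\#\{s\le i:U_s\in I_m\}-\theta\sum_{s\le i,\ U_s\in R_m}\xi_s,
\qquad S_m^*=\max_{0\le i\le N}S_m(i)\ge0 .
\]
Let \(N_m\) be the number of indices counted in epoch \(m\). Evaluating \(S_m\) at the last of them gives
\[
aN_m\le\theta v_m+S_m^*,\tag{3}
\]
which also holds when \(N_m=0\).

Given the first \(i-1\) weights and times, the \(i\)th increment \(\Delta_m\) of \(S_m\) satisfies
\[
\mathbb E\big[e^{\Delta_m}-1\mid\text{past}\big]\le|I_m|(e^a-1)-|R_m|\theta K=0.\tag{4}
\]

Split the epochs into their \(W+1\) residue classes modulo \(W+1\), and fix one class \(\mathcal C\). The sets \(I_m\cup R_m\) for \(m\in\mathcal C\) are disjoint. Hence at most one of the corresponding walks moves at each step.

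Given levels \(x_m\ge0\), freeze each \(S_m\) when it first reaches or exceeds \(x_m\). At each step, the exponential of the sum of these stopped walks is multiplied by \(1+\sum_m(e^{\Delta_m}-1)\), where the sum runs over the unfrozen walks. By (4), this exponential is a nonnegative supermartingale. Markov's inequality gives
\[
\Pr\big(S_m^*\ge x_m\text{ for all }m\in\mathcal C\big)\le\exp\Big(-\sum_{m\in\mathcal C}x_m\Big).\tag{5}
\]

Let \(\sigma\) be the measure on \([0,\infty)\) with a unit atom at 0 and density \(\frac12e^{x/2}\) elsewhere. Then \(\sigma([0,y])=e^{y/2}\) and \(\int e^{-x}\,\sigma(dx)=2\). Integrating (5) against the product measure gives
\[
\mathbb E\exp\Big(\frac12\sum_{m\in\mathcal C}S_m^*\Big)\le2^{|\mathcal C|}.
\]
By Hölder's inequality across the \(W+1\) classes,
\[
\mathbb E\exp\Big(\frac1{2(W+1)}\sum_{m\le M'}S_m^*\Big)\le2^{M'/(W+1)} .
\]
Thus \(\sum_mS_m^*\le2M'\ln2+2(W+1)\ln(1/\delta)\) with probability at least \(1-\delta\). Summing (3) over \(m\) completes the proof. ∎
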